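# DIMENSIONALITY REDUCTION FOR DISTRIBUTION AND QUANTILE FUNCTIONS IN LOG-ADDITIVE RESPONSE MODELS

Claude

*Autonomous unpublished manuscript*

Consider a response in $[0,1]$ whose log-density, given $d$ inputs in $[0,1]$, is up to normalization a sum of bounded components, each involving the response and at most $s$ of the inputs. The components are $p$-smooth in the inputs. The conditional distribution and quantile functions need have no such decomposition. Nevertheless, they can be estimated with integrated squared error of order $n^{-2p/(2p+s)}$, the optimal rate for $s$ inputs, for any fixed or independent random inputs and without any smoothness in the response. When $s=1$ and the inputs have an unknown density bounded away from zero and infinity, the minimax rate at a fixed input is also determined, for every order $q\ge0$ of smoothness in the response. It is $n^{-r}(\log n)^{(m-1)(1-r)}$, where $r=p/(2p+1)$ and $m$ is the largest integer not exceeding $d$ such that $m=1$ or $mq<r$. The estimates use knowledge of the smoothness class.

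*AMS 2020 subject classifications.* Primary 62G05; secondary 62G08, 62C20.

*Key words and phrases.* Input-response model, additive model, conditional quantile, metric entropy, cumulants, minimax rates.

**1. Discussion of results.** Consider a response variable with values in $[0,1]$ whose distribution varies with a vector $x=(x_1,\dots,x_d)$ of inputs in $\mathscr X=[0,1]^d$. Write $f(\cdot|x)$, $F(\cdot|x)$ and $Q(\cdot|x)$ for its density, distribution and quantile functions. The data are independent pairs $(X_i,Y_i)$, $1\le i\le n$, in which $Y_i$ has conditional density $f(\cdot|X_i)$. A fixed design is the special case in which the $X_i$ are constants.

For $d=1$, Stone (1991) fitted a tensor-product spline to $\log f$ by maximum likelihood. When $\log f$ has smoothness $p$ in the input and $q$ in the response, the optimal rate for the density is $n^{-1/(2+1/p+1/q)}$. He showed that $F$ and $Q$ can be estimated in this way at the faster rate $n^{-p/(2p+1)}$, provided that $p>1/2$ and $q>2p/(2p-1)$. He also pointed out that $F(y|\cdot)$ is the regression function of an indicator. For fixed $y$, regression methods therefore attain the faster rate with no smoothness in $y$.

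With several inputs, the usual protection against the curse of dimensionality is the model
$$f(y|x)=\exp\Big(\sum_{S\in\mathscr S}g_S(x_S,y)-c(x)\Big).\tag{1}$$
Here $\mathscr S$ is a given collection of nonempty subsets of $\{1,\dots,d\}$, $x_S=(x_l)_{l\in S}$, and $c(x)$ is the normalizing constant. Let $s$ be the largest size of a set in $\mathscr S$. The model is *additive* if $\mathscr S$ consists of the $d$ singletons.

The dimensionality reduction principle of Stone (1985, 1986) suggests that rates of convergence under (1) should be those for $s$ inputs. For $\log f$, results of this kind are given in Stone (1994) and Stone, Hansen, Kooperberg and Truong (1997), with the response counted as one more smooth variable. For $F$ and $Q$ there is an obstacle: integration in $y$ destroys the structure (1). Bounding the error in $F$ by that of a density estimate gives a rate that deteriorates as $q\to0$. Treating $F(y|\cdot)$ as a general $p$-smooth regression function gives $n^{-p/(2p+d)}$. The question studied here is whether the response and the excess inputs can both be removed from the rate.

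For $p>0$, let $k$ be the largest integer less than $p$. Let $\|g\|_{(p)}$ be the sum of the supremum norms of the derivatives of $g$ of order at most $k$ and the $(p-k)$-Hölder constants of those of order $k$. Set $\|g\|_{(0)}=\|g\|_\infty$. Fix $M\ge1$. It is assumed throughout that the components in (1) are measurable and that
$$\|g_S(\cdot,y)\|_{(p)}\le M,\qquad S\in\mathscr S,\ 0\le y\le1.\tag{2}$$
Thus $f$ is bounded away from zero and infinity. Under (2) alone it has no uniformly consistent estimate. Set
$$r=p/(2p+s).$$
Given estimates $\hat F$ and $\hat Q$, define the loss at $x$ by
$$\mathscr L(x)=\sup_{y}|\hat F(y|x)-F(y|x)|+\sup_{0<\tau<1}|\hat Q(\tau|x)-Q(\tau|x)|.$$
Let $P_X$ be the average of the distributions of $X_1,\dots,X_n$.

THEOREM 1. *There are estimates such that, for all distributions of the independent inputs and all $f$ satisfying* (1) *and* (2),
$$E\int\mathscr L^2(x)\,P_X(dx)\le Cn^{-2r}.$$
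*The estimates and $C$ depend only on $p$, $M$ and $\mathscr S$. If the inputs have a common density bounded away from zero and infinity, the rate is optimal for each of $F$ and $Q$.*

So the principle holds exactly for integrated error. The results for $F$ and $Q$ in Stone (1991) concern a fixed input, however, and there the answer is different. Consider the additive model, so that $r=p/(2p+1)$. For $q\ge0$, let $\mathscr F_q$ be the class of additive $f$ that satisfy (2) and
$$\|g_l(x_l,\cdot)\|_{(q)}\le M,\qquad 1\le l\le d,\ 0\le x_l\le1.$$
Let $m$ be the largest integer in $\{1,\dots,d\}$ such that $m=1$ or $mq<r$, and set
$$\rho_n=n^{-r}(\log n)^{(m-1)(1-r)}.$$

THEOREM 2. *Let $p>0$, $q\ge0$ and $\xi\in\mathscr X$. Suppose that the inputs have a common density $w$ with $M^{-1}\le w\le M$.*

(a) *There are estimates, not depending on $w$, such that $E\mathscr L^2(\xi)\le C\rho_n^2$ for $f\in\mathscr F_q$ and $n\ge3$. Here $C$ depends only on $p$, $q$, $d$ and $M$.*

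(b) *Let $0<y_0<1$. There is a $c>0$ such that, for large $n$ and every estimate $T$, even one that uses $w$,*
$$\sup_{f\in\mathscr F_q}P\big(|T-F(y_0|\xi)|\ge c\rho_n\big)\ge\tfrac14 .$$
*The same holds with $Q(y_0|\xi)$ in place of $F(y_0|\xi)$.*

For $d\ge2$, therefore, the one-input rate is attainable at a point if and only if $q\ge r/2$. One more logarithmic factor appears each time $q$ falls below one of $r/2,r/3,\dots,r/d$. For example, let $p=2$ and $d=3$. The rate is then $n^{-2/5}$ for $q\ge1/5$, it is $n^{-2/5}(\log n)^{3/5}$ for $2/15\le q<1/5$, and it is $n^{-2/5}(\log n)^{6/5}$ for $q<2/15$. No smoothness of $w$ is required.

The thresholds have an informal explanation. Perturb $k$ components on intervals of lengths $h_1,\dots,h_k$. The product of the perturbations changes $F$ by $(h_1\cdots h_k)^p$ on a box of volume $h_1\cdots h_k$. This is the same relation between height and volume as for one input, but there are about $(\log n)^{k-1}$ dyadic shapes with the critical volume. To conceal their product from observations having nearby responses, the perturbations must oscillate in $y$ at a frequency of at least $n$. Each then has size at most $n^{-q}$, so there is room for many shapes only if $kq<r$.

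The closest earlier work, besides that already cited, is as follows. Lang, Liu and Qin (2026) study nonparametric exponential tilt models and bound the error for features of the conditional distribution by the order of the error in the fitted tilt. Kunkel, Trabs and Gneiting (2026) give recent minimax theory for distributional regression under scoring rules. Lemma 2(a) below shows that in the additive model $F(y|\cdot)$ has dominating mixed smoothness. The known rates for such classes contain powers of $\log n$ even for integrated error [see Lin (2000) and Neumann (2000), and Dũng, Temlyakov and Ullrich (2018) for the approximation theory]. Theorem 1 avoids them by means of an entropy bound for arbitrary mixtures of products, which uses Maurey's sampling argument [Pisier (1981); see also Barron (1993)]. Finite mixtures of products are studied by Vandermeulen and Ledent (2021) and Chhor, Klopp and Tsybakov (2024), whose bounds involve the number of terms.

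As $p\to\infty$, the threshold $r/2$ tends to the value $1/4$ found for integral functionals of a density by Bickel and Ritov (1988) and Birgé and Massart (1995). The multilinear statistics and mixture lower bounds used for Theorem 2 belong to that tradition, as developed by Robins, Li, Tchetgen and van der Vaart (2008) and localized by Kennedy, Balakrishnan, Robins and Wasserman (2024). Lemma 2(b) is an elementary form of the paralinearization of Bony (1981). Lemma 3 combines balancing weights [Hirshberg and Wager (2021)] with the Gram matrix argument of Cohen, Davenport and Leviatan (2013).

The estimates below are not maximum likelihood estimates, and the one for Theorem 1 involves a search over a very large finite set. Adaptation to unknown smoothness is not treated, nor are pointwise rates for $s>1$.

In what follows, $a\lesssim b$ means that $a\le Cb$ with $C$ depending only on the fixed parameters, and $a\asymp b$ means that $a\lesssim b\lesssim a$. It may be assumed that $n$ is large. In the upper bounds it suffices to control $\sup_y|\hat F-F|$ for an arbitrary function $\hat F$. Indeed, take the right-continuous version of its running supremum, truncate it to $[0,1]$ and set it equal to one at $y=1$. This gives a distribution function whose error is no larger, and its quantile function has error at most $\sup_y|\hat F-F|/\inf f$.

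**2. Integrated error.** Let $\mathscr C$ be the class of functions
$$A(x)=\int\exp\Big(\sum_Sg_S(x_S,y)\Big)\nu(dy),$$
where $\nu$ is a probability measure on $[0,1]$ and (2) holds. The next result says that $\mathscr C$ has entropy of the same order as a smoothness class in $s$ variables.

LEMMA 1. *For $0<\varepsilon\le1$ there is a finite set $\mathscr N_\varepsilon$ of functions with $\log\#\mathscr N_\varepsilon\lesssim\varepsilon^{-s/p}$ and the following property. For every probability measure $P$ on $\mathscr X$ and every $A\in\mathscr C$, the $L_2(P)$ distance from $A$ to $\mathscr N_\varepsilon$ is $\lesssim\varepsilon$.*

PROOF. We may take $\varepsilon=2^{-pL}$ with $L$ a nonnegative integer. Projection onto piecewise polynomials on successive dyadic partitions gives
$$\exp g_S(\cdot,y)=\sum_{k\ge0}a_{S,k}(\cdot,y),\qquad\|a_{S,k}(\cdot,y)\|_\infty\lesssim2^{-pk},$$
where $a_{S,k}(\cdot,y)$ lies in a fixed linear space of dimension $\lesssim2^{sk}$. For a vector $j=(j_S)$ of nonnegative integers with sum $|j|$, set
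$$A_j=2^{p|j|}\int\prod_Sa_{S,j_S}(\cdot,y)\,\nu(dy).$$
Then $A=\sum_j2^{-p|j|}A_j$ and $\|A_j\|_\infty\lesssim1$.

Let $0<\delta<1$. There are two ways of approximating $A_j$ with error $\lesssim\delta$. First, $A_j$ lies in a fixed space of dimension $\lesssim2^{s|j|}$, in which we may use a net for the supremum norm. Second, draw $\lceil\delta^{-2}\rceil$ independent points from $\nu$ and replace the integral by the sample average. The expected squared $L_2(P)$ error is $\lesssim\delta^2$, so some sample achieves this bound. Then replace each factor $2^{pj_S}a_{S,j_S}$ by a member of a $\delta$-net for the supremum norm. Neither approximating set depends on $P$.

Put $t=|j|-\max_Sj_S$ and $v=L-|j|$. For $0<\alpha\le1$, the logarithm of the size of the smaller set is at most a constant times
$$2^{s|j|}\min(1,2^{-st}\delta^{-2})\log(3/\delta)\le2^{sL}\,2^{-sv-\alpha st}\delta^{-2\alpha}\log(3/\delta).\tag{3}$$
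Take $\alpha=\min(1,s/(4p))$ and $\delta=\delta_j=2^{-pv-\kappa(|v|+t)}$, where $0<\kappa<p/2$. If $\delta_j\ge1$, approximate $A_j$ by zero. Since $t\le L+|v|$, this happens for all but finitely many $j$. The number of $j$ with given $v$ and $t$ is bounded by a polynomial in $t$. Hence the total error is
$$\lesssim\sum_j2^{-p|j|}\delta_j=\varepsilon\sum_j2^{-\kappa(|v|+t)}\lesssim\varepsilon.$$

If $\delta_j<1$, then either $v\ge0$ or $p|v|<\kappa(|v|+t)$. In both cases
$$2^{-sv-\alpha st}\delta_j^{-2\alpha}\le2^{-s|v|/2-\alpha st+C\kappa(|v|+t)},$$
with $C$ depending only on $s$ and $p$. Also $\log(3/\delta_j)\lesssim1+|v|+t$. For small $\kappa$, the sum of (3) over these $j$ is therefore $\lesssim2^{sL}$. Sums of the individual approximations, with coefficients $2^{-p|j|}$, form the required set. □

PROOF OF THE UPPER BOUND IN THEOREM 1. Let $I$ be a dyadic interval of length $\ell\ge1/n$. Set $W_i=\ell^{-1}1(Y_i\in I)$ and $G_0(x)=\ell^{-1}\int_If(y|x)\,dy$. Then $G_0$ is a ratio of two members of $\mathscr C$, and the members of $\mathscr C$ lie between known positive constants. Let $\varepsilon=(n\ell)^{-r}$. Truncate the functions in $\mathscr N_\varepsilon$ to that range and let $\mathscr G$ be the set of their ratios. Some member of $\mathscr G$ is within $C\varepsilon$ of $G_0$ in the norm $\|\cdot\|$ of $L_2(P_X)$.

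Let $\hat G_I$ minimize $\sum_i[W_i-G(X_i)]^2$ over $\mathscr G$. The variables
$$Z_i=[W_i-G(X_i)]^2-[W_i-G_0(X_i)]^2$$
satisfy $|Z_i|\lesssim\ell^{-1}$, $\sum EZ_i=n\|G-G_0\|^2$ and $\sum EZ_i^2\lesssim n\ell^{-1}\|G-G_0\|^2$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,
$$\Big|n^{-1}\sum_iZ_i-\|G-G_0\|^2\Big|\le\tfrac12\|G-G_0\|^2+C\,\frac{\log\#\mathscr G+u}{n\ell},\qquad G\in\mathscr G.$$
Consequently $E\|\hat G_I-G_0\|^2\lesssim\varepsilon^2+\varepsilon^{-s/p}/(n\ell)\lesssim(n\ell)^{-2r}$.

Apart from a remainder of length at most $2/n$, each interval $[0,y]$ is a disjoint union of dyadic intervals, at most one of each length $2^{-k}\ge1/n$. Let $\hat F(y|x)$ be the corresponding sum of the estimates $\ell\hat G_I(x)$. At each level, bound the largest squared error by the sum of the $2^k$ squared errors. This gives
$$\Big(E\int\sup_y|\hat F-F|^2dP_X\Big)^{1/2}\lesssim\frac1n+\sum_{k\ge0}\big[2^k2^{-2k}(n2^{-k})^{-2r}\big]^{1/2}\lesssim n^{-r},$$
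since $r<1/2$. □

**3. Expansions and weights.** In this section and the next, the assumptions of Theorem 2 are in force. Set $p'=\min(p,1)$ and fix an integer $R\ge p+1$.

For $k\ge0$, consider the orthogonal projection of $L_2[0,1]$ onto the piecewise polynomials of degree less than $R$ on the $2^k$ dyadic intervals. Let $\Delta_k$ be the difference between the projections at levels $k$ and $k-1$, the projection at level $-1$ being zero. Its kernel satisfies $|\Delta_k(x,z)|\lesssim2^k$. For $k\ge1$, the kernel vanishes unless $x$ and $z$ lie in the same dyadic interval of length $2^{1-k}$, and $\Delta_k$ annihilates polynomials of degree less than $R$.

For $j=(j_1,\dots,j_d)$, let $\Delta_j$ be the tensor product of the $\Delta_{j_l}$. These are mutually orthogonal projections of $L_2(\mathscr X)$. For a set $B$ of coordinates, write $|j_B|=\sum_{l\in B}j_l$ and $\beta_B=2^{-p|j_B|}$.

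Given $x$, $j$ and a set $S$ of coordinates, define
$$u_l(y)=\int\Delta_{j_l}(x_l,z)g_l(z,y)\,dz,\qquad l\in S.$$
Let $f_\zeta$ be the density proportional to $f(y|x)\exp\sum_{l\in S}\zeta_lu_l(y)$. For $B\subset S$, let $\partial_B$ denote differentiation once in each $\zeta_l$, $l\in B$, at $\zeta=0$. Set $D_B=\partial_Bf_\zeta$.

LEMMA 2. *The following bounds hold uniformly in $x$ and $y$.*

(a) $\|\Delta_jf(y|\cdot)\|_\infty\lesssim2^{-p|j|}$.

(b) *Suppose that $j_l\ge1$ and $2^{-j_l}\le h\le1$ for $l\in S$. Let $B\subset S$ be nonempty, and let $|z_l-x_l|\le h$ for $l\notin B$. Then $|D_B(y)|\lesssim\beta_B$ and*
$$\Big|\int\prod_{l\in B}\Delta_{j_l}(x_l,z_l)\,f(y|z)\,dz_B-D_B(y)\Big|\lesssim\beta_Bh^{p'}.$$

PROOF. Let $\mathscr E$ be the space of bounded measurable functions on $[0,1]$ with the supremum norm, and regard $g_l(z)=g_l(z,\cdot)$ as an element of $\mathscr E$. Say that a smooth real function on $\mathscr E$ has *size* $\delta$ if it and each of its derivatives are bounded by $C\delta$ on each bounded set. The constant may depend on the order of the derivative and on the set. Define
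$$A_l\Psi(v)=\int\Delta_{j_l}(x_l,z)\Psi\big(v+g_l(z)-g_l(x_l)\big)dz,\qquad A_l'\Psi(v)=\Psi'(v)u_l.$$

By (2), $g_l(z)-g_l(x_l)=T(z)+e(z)$. Here $T$ is a polynomial of degree less than $p$ with bounded coefficients in $\mathscr E$, $T(x_l)=0$, and $\|e(z)\|_\infty\lesssim|z-x_l|^p$. If $\Psi$ has size $\delta$, then for bounded $v$
$$\Psi(v+T(z)+e(z))=\Psi(v+T(z))+\Psi'(v)e(z)+O(\delta|z-x_l|^{p+p'}).$$
The first term on the right is a polynomial in $z$ of degree less than $R$, plus $O(\delta|z-x_l|^R)$. For $j_l\ge1$, integration against the kernel removes this polynomial and turns $e$ into $u_l$. In particular, $\|u_l\|_\infty\lesssim2^{-pj_l}$.

Both operators commute with differentiation in $v$, so the same calculation applies to the derivatives of $\Psi$. Thus $(A_l-A_l')\Psi$ has size $2^{-(p+p')j_l}\delta$, while $A_l\Psi$ and $A_l'\Psi$ have size $2^{-pj_l}\delta$. The last assertion is trivial if $j_l=0$.

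Now take $\Psi(v)=e^{v(y)}/\int e^v$, which has size one, and set $v_x=\sum_lg_l(x_l)$. The value of $\Delta_jf(y|\cdot)$ at $x$ is $A_1\cdots A_d\Psi(v_x)$, which proves (a). In (b), $D_B(y)=(\prod_BA_l')\Psi(v_x)$. The integral is the value of $(\prod_BA_l)\Psi$ at a point within $Ch^{p'}$ of $v_x$. Move that point to $v_x$, and then replace the $A_l$ by the $A_l'$ one at a time. Each step contributes $O(\beta_Bh^{p'})$. □

By (a) and continuity, $f(y|\cdot)=\sum_j\Delta_jf(y|\cdot)$ uniformly. The next result provides a substitute for division by the unknown $w$. Set $n_0=\lfloor n/(d+1)\rfloor$.

LEMMA 3. *There is an $\eta>0$ for which the following holds. Outside an event of probability $O(n^{-2})$, one can compute from $X_1,\dots,X_{n_0}$ alone linear functionals $\gamma_1,\dots,\gamma_{n_0}$ on $L_2(\mathscr X)$ such that, for all $\mu$, $y$ and $f\in\mathscr F_q$,*
$$\sum_i\gamma_i(\mu)^2\lesssim\|\mu\|_2^2/n\tag{4}$$
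*and*
$$\Big|\sum_i\gamma_i(\mu)f(y|X_i)-\int\mu(x)f(y|x)\,dx\Big|\lesssim n^{-r-\eta}\|\mu\|_1.\tag{5}$$

PROOF. Set $\epsilon=p/(p+1)>r$ and $\Lambda=\lfloor(1-\epsilon)\log_2n\rfloor$. Let $\Pi=\sum_{|j|\le\Lambda}\Delta_j$, with range $V$ and kernel $\Pi(x,z)$. Then
$$\Pi(x,x)\lesssim\Lambda^dn^{1-\epsilon},\qquad\int|\Pi(x,z)|\,dz\lesssim\Lambda^d.$$
For $\omega\in[0,M]^{n_0}$, define an operator on $V$ by
$$Tv=n_0^{-1}\sum_i\omega_iv(X_i)\Pi(X_i,\cdot).$$
Consider two requirements.

(i) For some $\omega$, the $L_2$ operator norm of $I-T$ is at most $n^{-\epsilon/3}$.

(ii) Every dyadic box of volume $a\ge2^{-\Lambda}$ contains at most $2Mn_0a$ inputs.

The matrix Chernoff inequality [Tropp (2012), Theorem 1.1] implies the following. If independent positive semidefinite $D\times D$ matrices have norms at most $a$ and their sum has mean $I$, then the sum differs from $I$ by more than $\delta\in(0,1)$ with probability at most $2D\exp(-\delta^2/(3a))$. With $\omega_i=1/w(X_i)$, this applies to $T$ with $a\lesssim\Lambda^dn^{-\epsilon}$ and $D\le n$. Hence (i) fails with probability $O(n^{-2})$. So does (ii), by the binomial tail bound and a union bound.

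Suppose that (i) and (ii) hold. Choose the $\omega$ of least Euclidean norm in the closed convex set defined by (i). This choice does not involve $w$. Set $k_0=\lceil6/\epsilon\rceil$ and
$$v=\sum_{0\le k<k_0}(I-T)^k\Pi\mu,\qquad\gamma_i(\mu)=\omega_iv(X_i)/n_0.$$
Then $\sum\gamma_i(\mu)^2\le Mn_0^{-1}\langle Tv,v\rangle$, which gives (4). For $G\in V$,
$$\Big|\sum_i\gamma_i(\mu)G(X_i)-\int\mu G\Big|=|\langle(I-T)^{k_0}\Pi\mu,G\rangle|\lesssim n^{-1}\|\mu\|_1\|G\|_2,\tag{6}$$
since $\|\Pi\mu\|_2\lesssim\sqrt n\|\mu\|_1$.

By (ii), $n_0^{-1}\sum_i|\Pi(X_i,z)|\lesssim\Lambda^d$ for all $z$. Hence, for $G\in V$,
$$n_0^{-1}\sum_i|G(X_i)|\lesssim\Lambda^d\|G\|_1,\qquad\|TG\|_1\lesssim\Lambda^{2d}\|G\|_1.$$
It follows that $\sum|\gamma_i(\mu)|\lesssim\Lambda^C\|\mu\|_1$. By Lemma 2(a), $\|f(y|\cdot)-\Pi f(y|\cdot)\|_\infty\lesssim\Lambda^dn^{-\epsilon}$. Applying (6) to $\Pi f(y|\cdot)$, we obtain (5) for any $\eta<\epsilon-r$. □

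**4. Estimation at a fixed input.** This section proves Theorem 2(a). Set $N=(\log n)^{m-1}$, let $L$ be an integer nearest to $(2p+1)^{-1}\log_2(nN)$, and set $b=2^{-pL}$. Then
$$b\asymp(nN)^{-r},\qquad2^L/n\asymp Nb^2,\qquad\rho_n\asymp Nb.\tag{7}$$

Form $d+1$ disjoint groups of $n_0$ observations, numbered $0,\dots,d$. Apply Lemma 3 to each of groups $1,\dots,d$. If the construction fails, take $\hat F(y|\xi)=y$.

Group $0$ is needed only if $m<d$. In that case $q\ge q':=r/(m+1)$, so $f$ is Hölder continuous in $(x,y)$. Partition $[0,1]^{d+1}$ into equal cubes of volume $\asymp n^{-1/2}$. Let $\tilde f$ be the resulting conditional histogram from group $0$, truncated to the known range $[e^{-2dM},e^{2dM}]$ of $f$. Except with probability $O(n^{-2})$, all the cube counts have relative error at most $n^{-1/8}$. On that event, after decreasing $\eta$,
$$\|\tilde f-f\|_\infty\lesssim n^{-\eta}.\tag{8}$$
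Set $\tilde F(y|x)=\int_0^y\tilde f(y'|x)\,dy'$.

The final loss is bounded, so the exceptional events are negligible. From now on we condition on group $0$ and on all the inputs, and assume (4), (5) and, if $m<d$, (8). For a random function $W$ of $y$, set $\|W\|_*=(E\sup_yW^2)^{1/2}$. Symmetrization, followed by Doob's inequality with the $Y_i$ arranged in increasing order, gives
$$\Big\|\sum_i\big\{\psi_i(Y_i)1(Y_i\le y)-E[\psi_i(Y_i)1(Y_i\le y)]\big\}\Big\|_*^2\le16\sum_iE\psi_i^2(Y_i)\lesssim\sum_i\int\psi_i^2.\tag{9}$$

Write
$$F(y|\xi)=\sum_jF_j(y),\qquad F_j(y)=\int\Delta_j(\xi,x)F(y|x)\,dx.$$
If $m=d$, set $t(j)=0$. Otherwise let $j^*$ be the $(m+1)$th largest entry of $j$, and set
$$t(j)=\max\Big(0,\Big\lfloor\min\Big(j^*,\ \frac{|j|}{m+1}-j^*-\log_2N\Big)\Big\rfloor\Big).$$

LEMMA 4. *For each fixed $c>0$, $\sum_j2^{-c(t(j)+||j|-L|)}\lesssim N$.*

PROOF. Count the $j$ with $|j|=\ell$ and $t(j)=t$. If $m=d$, or if $j^*\le t$, there are $\lesssim(1+t)^d(1+\ell)^{m-1}$ possibilities. Otherwise
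$$|j|-(m+1)j^*\le(m+1)(t+1+\log_2N).$$
The left side is the sum of the excesses of the $m$ largest entries over $j^*$ and of the $d-m-1$ smallest entries. These numbers and $\ell$ determine $j$ up to order. So there are $\lesssim(1+t+\log_2N)^d$ further possibilities. Both counts are $\lesssim N(1+t)^d(1+|\ell-L|)^d$, and the result follows. □

Let $\alpha\in(0,1/8]$ be a small constant, to be fixed in Lemma 6. Set
$$\mathscr J_1=\{j:|j|\le L-\alpha^{d+1}t(j)\},\qquad\mathscr J_2=\{j:||j|-L|<\alpha^{d+1}t(j)\}.$$
The remaining indices satisfy $|j|\ge L+\alpha^{d+1}t(j)$, and their terms are estimated by zero. By Lemmas 2(a) and 4, the resulting error is $\lesssim Nb$.

The terms in $\mathscr J_1$ are estimated directly. Put $\mu=\sum_{\mathscr J_1}\Delta_j(\xi,\cdot)$, and use $\sum_i\gamma_i(\mu)1(Y_i\le y)$, the sum being over group $1$. By orthogonality and Lemma 4,
$$\|\mu\|_2^2\lesssim\sum_{\mathscr J_1}2^{|j|}\lesssim2^LN.$$
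Also $\|\mu\|_1\lesssim L^d$. By (4), (5), (7) and (9), the error has norm $\lesssim Nb$. If $m=d$, then $\mathscr J_2$ is empty and the proof is complete.

Suppose that $m<d$, and let $j\in\mathscr J_2$. The numbers $\lambda=\alpha^it(j)$, $0\le i\le d$, give $d+1$ disjoint intervals $(\alpha\lambda,\lambda)$. Choose one that contains no entry of $j$, and set
$$S=\{l:j_l\ge\lambda\},\qquad h=2^{-\lambda/(4d^2)},\qquad K=\lceil n2^{-\lambda/2}/N\rceil.$$
Since $\lambda\le t(j)\le j^*$, the set $S$ contains the positions of the $m+1$ largest entries. Since also $t(j)\le|j|/2$, we have
$$0<\lambda<L<\log_2n,\qquad||j|-L|\le\alpha\lambda,\qquad||j_S|-L|\le2d\alpha\lambda.\tag{10}$$
In particular, $K\ge\sqrt n/N$. Moreover $\lambda\ge\alpha^dt(j)$, so Lemma 4 yields
$$\sum_{j\in\mathscr J_2}2^{-c\lambda}\lesssim N\qquad\text{for each fixed }c>0.\tag{11}$$

For $z=(z_l)_{l\notin S}$, let $x$ be the point with coordinates $\xi_l$ in $S$ and $z_l$ outside $S$. Let $F_j(y,z)$ be the value at $x$ of the function obtained by applying the $\Delta_{j_l}$, $l\in S$, to $F(y|\cdot)$. Then
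$$F_j(y)=\int\prod_{l\notin S}\Delta_{j_l}(\xi_l,z_l)\,F_j(y,z)\,dz,\tag{12}$$
and the kernel in (12) has bounded $L_1$ norm.

Divide $[0,1]$ into $K$ equal cells, and let a bar denote averaging over the cell that contains the response argument. Let $\pi=(B_1,\dots,B_{|\pi|})$ range over the partitions of $S$ into at least two sets. Each partition is listed once, in such a way that $B_1$ contains the position of a largest entry of $j$. Set $c_\pi=(-1)^{|\pi|}(|\pi|-1)!$.

The next lemma expresses $F_j(y,z)$ through derivatives of lower order, which can be estimated from different observations. The normalizing constant does not appear in the expression.

LEMMA 5. *Uniformly in $y$ and $z$,*
$$F_j(y,z)=\sum_\pi c_\pi\int[1(y'\le y)-F(y|x)]\,D_{B_1}(y')\prod_{k\ge2}\frac{\bar D_{B_k}(y')}{\bar f(y'|x)}\,dy'+O(\beta_Sh^{p'}).$$

PROOF. By Lemma 2(b), $F_j(y,z)=\int_0^yD_S+O(\beta_Sh^{p'})$. Let $\kappa$ be the joint cumulant of the $u_l$, $l\in S$, under $f(\cdot|x)$. Let $\kappa_I$ be the same cumulant conditionally on the cell $I$. On that cell, $\partial_S\log\bar f_\zeta=\kappa_I-\kappa$. The chain rule for the logarithm therefore gives
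$$\bar D_S=\sum_\pi c_\pi\bar D_{B_1}\prod_{k\ge2}\frac{\bar D_{B_k}}{\bar f(\cdot|x)}+(\kappa_I-\kappa)\bar f(\cdot|x).$$

Let $y$ be an endpoint of a cell, and integrate this identity against $1(y'\le y)-F(y|x)$. The left side gives $\int_0^yD_S$, since $\int_0^1D_S=0$. The term containing $\kappa$ vanishes. The bar on $D_{B_1}$ may be removed, because the other factors are constant on cells. Thus the asserted formula holds with an additional error $O(\max_I|\kappa_I|)$. Passing to general $y$ adds $O(\beta_S/K)$, and $1/K\lesssim h^{p'}$ by (10).

A joint cumulant of order at least two is unchanged when constants are added to its arguments. Hence $|\kappa_I|$ is at most a constant times the product of the oscillations of the $u_l$ on $I$. Each oscillation is $\lesssim\min(2^{-pj_l},K^{-q'})$. Use the second bound for one coordinate with $j_l=j^*$, and the first bound for the others. By (7),
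$$|\kappa_I|\lesssim\beta_S2^{pj^*}K^{-q'}\lesssim\beta_S\,2^{-p[L/(m+1)-j^*]}\,2^{q'\lambda/2}N^{2q'}.$$
The definition of $t(j)$ and (10) show that $L/(m+1)-j^*\ge\lambda/2+\log_2N$. Since $q'\le p/2$, we obtain $|\kappa_I|\lesssim\beta_S2^{-p\lambda/4}\le\beta_Sh^{p'}$. □

For $B\subset S$, define a product kernel $\mu_{B,z}$ on $\mathscr X$. Its $l$th factor is $\Delta_{j_l}(\xi_l,\cdot)$ if $l\in B$, and the uniform density on $[x_l-h,x_l+h]\cap[0,1]$ otherwise. Then
$$\|\mu_{B,z}\|_1\lesssim1,\qquad\|\mu_{B,z}\|_2^2\lesssim2^{|j_B|}h^{-d}.$$
Given $\pi$, let $\nu_k$ be the signed measure that puts mass $\gamma_i(\mu_{B_k,z})$ at $Y_i$ for each $i$ in group $k$. Let $\bar\nu_k$ equal $K\nu_k(I)$ on the cell $I$. Define
$$\hat F_j(y,z)=\sum_\pi c_\pi\int[1(y'\le y)-\tilde F(y|x)]\prod_{k\ge2}\frac{\bar\nu_k(y')}{\tilde f(y'|x)}\,\nu_1(dy'),\tag{13}$$
and obtain $\hat F_j(y)$ by substitution in (12).

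In (13), write each $\nu_k$ as its mean plus a centered measure $\nu_k^\circ$, and expand the products. Let $U_j(y)$ be the total contribution to $\hat F_j(y)$ of the terms in which $\nu_1$ is the only centered factor.

LEMMA 6. *If $\alpha$ is small enough, there is a $c>0$ such that $\|\hat F_j-F_j-U_j\|_*\lesssim b2^{-c\lambda}$ for $j\in\mathscr J_2$.*

PROOF. By (12) and Minkowski's inequality, it suffices to obtain bounds that are uniform in $z$.

Consider first the term with no centered factor. By (5) and Lemma 2(b), the mean of $\nu_k$ has density
$$D_{B_k}+O(\beta_{B_k}h^{p'}+n^{-r-\eta}).$$
By (10), $\beta_{B_k}\ge b2^{-p\alpha\lambda}$ and $2^\lambda<n$. If $p\alpha\le\eta/4$, the error just displayed is therefore $O(\beta_{B_k}2^{-c_1\lambda})$, where $c_1>0$ does not depend on $\alpha$. In particular, the mean densities are bounded. After decreasing $c_1$, we also have
$$|\tilde F-F|+|\tilde f-\bar f|\lesssim n^{-\eta}+K^{-q'}\lesssim2^{-c_1\lambda}.$$
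By Lemma 5, the term under consideration differs from $F_j(y,z)$ by
$$O(\beta_S2^{-c_1\lambda})=O(b2^{(2pd\alpha-c_1)\lambda}).$$
Fix $\alpha$ so that also $2pd\alpha\le c_1/2$.

Next consider a term whose centered factors are indexed by a nonempty set $A$. It has the form $G(y)-\tilde F(y|x)G(1)$, where $G(y)$ is an integral over $[0,y]$. So it suffices to bound $\|G\|_*$. Put $\sigma_k^2=2^{|j_{B_k}|}h^{-d}/n$. By (4),
$$E\nu_k^\circ(I)^2\lesssim\sigma_k^2/K,\qquad E\bar\nu_k^\circ(y')^2\lesssim K\sigma_k^2.$$
Choose $k\in A$, taking $k=1$ if possible. Let $\psi$ be the product of all the other factors, including the denominators. Then $\psi$ is independent of group $k$, and
$$E\int\psi^2\lesssim\prod_{k'\in A\setminus\{k\}}K\sigma_{k'}^2.$$

If $k=1$, then $G(y)=\int_{[0,y]}\psi\,d\nu_1^\circ$, and (9) applies conditionally on $\psi$. If $k\ne1$, then $G(y)=\int_{[0,y]}\bar\psi\,d\nu_k^\circ$ at the endpoints of cells, where (9) again applies. In this case the largest squared increment of $G$ within a cell is at most $\sum_I\nu_k^\circ(I)^2K\int_I\psi^2$, whose expectation is $\lesssim\sigma_k^2E\int\psi^2$. In both cases,
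$$\|G\|_*^2\lesssim K^{|A|-1}\prod_{k\in A}\sigma_k^2\le(K/n)^{|A|-1}\,2^{\lambda/4}\,n^{-1}\prod_{k\in A}2^{|j_{B_k}|}.\tag{14}$$

If $|A|\ge2$, use $K/n\lesssim2^{-\lambda/2}/N$. If $A=\{k\}$ with $k\ne1$, the last product in (14) is at most $2^{|j|-|j_{B_1}|}$. Here $|j_{B_1}|\ge\max(\lambda,|j|/d)$ and $|j|\ge L/2$, so $2^{-|j_{B_1}|}\lesssim2^{-\lambda/2}/N$. Thus, whenever $A\ne\{1\}$, (7) and (10) give
$$\|G\|_*^2\lesssim2^{-\lambda/4}2^{|j|}/(nN)\lesssim b^22^{-\lambda/8}.\qquad\square$$

The triangle inequality is too crude for the terms $U_j$, but their kernels are almost orthogonal.

LEMMA 7. $\|\sum_{j\in\mathscr J_2}U_j\|_*\lesssim Nb$.

PROOF. It suffices to treat the pairs $(j,\pi)$ for which $B_1$ is a given set $B$. For the indices $j$ that occur, $B$ is a proper subset of $S$, so $|j_{B^c}|\ge\lambda$. Set
$$e_j(x')=h^{-d}\prod_{l\in B}2^{j_l}1(|x_l'-\xi_l|\le2^{1-j_l}),$$
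and let $e$ be the sum of the $e_j$ over these indices. Note that $|\mu_{B,z}|\lesssim e_j$.

Consider the part of the sum that comes from $1(y'\le y)$ in (13). Because the $\gamma_i$ are linear, it has the form (9) with $\psi_i(y')=\gamma_i(H(\cdot,y'))$, for a nonrandom kernel $H$ such that $|H(\cdot,y')|\lesssim e$. By (4), its squared norm is $\lesssim\|e\|_2^2/n$.

In the other part, write $\tilde F(y|x)=\int_0^y\tilde f(y''|x)\,dy''$. For each $y''$ we obtain a centered sum whose kernel is again $\lesssim e$ in absolute value. Minkowski's inequality in $y''$ gives the same bound.

It remains to bound $\|e\|_2$. Set $a_j=2^{|j|/2-\lambda/8}$. Since $d\ge2$, we have $h^{-d}\le2^{\lambda/8}$, and hence
$$h^{-d}2^{|j_B|/2}\le a_j2^{-|j_{B^c}|/4}.$$
In the integral of $e_je_{j'}$, coordinate $l\in B$ contributes a factor
$$\lesssim2^{\min(j_l,j_l')}=2^{(j_l+j_l'-|j_l-j_l'|)/2}.$$
Therefore $\int e_je_{j'}\lesssim a_ja_{j'}2^{-\sum_l|j_l-j_l'|/4}$. Using $2a_ja_{j'}\le a_j^2+a_{j'}^2$, and then (10) and (11), we get
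$$\|e\|_2^2\lesssim\sum_{\mathscr J_2}a_j^2\le2^L\sum_{\mathscr J_2}2^{-\lambda/8}\lesssim2^LN.$$
The result follows from (7). □

By (11) and Lemmas 6 and 7, $\|\sum_{\mathscr J_2}(\hat F_j-F_j)\|_*\lesssim Nb$. Adding $\sum_{\mathscr J_2}\hat F_j$ to the direct estimate for $\mathscr J_1$ completes the proof of Theorem 2(a).

**5. Lower bounds.** For the last assertion of Theorem 1, take $S\in\mathscr S$ of size $s$. Consider $f(y|x)=1+a(x_S)\cos\pi y$ with $\|a\|_{(p)}$ small. The Kullback–Leibler divergence per observation between two such models is $\lesssim\|a-a'\|_2^2$. Both $F(1/2|x)$ and $Q(1/2|x)$ are functions of $a(x_S)$ whose derivatives are bounded away from zero. The usual hypercube argument for $s$-variate regression therefore gives the lower bound of order $n^{-2r}$ [see Stone (1982) or Tsybakov (2009), Chapter 2].

We turn to Theorem 2(b), with $N$, $L$ and $b$ as in (7). It suffices to find two priors on $\mathscr F_q$ with the following properties. The resulting distributions of the data are at total variation distance at most $1/2$. Under the first prior $F(y_0|\xi)\ge y_0+c\rho_n$, and under the second $F(y_0|\xi)\le y_0-c\rho_n$. Since $f$ is bounded, $Q(y_0|\xi)$ is then also separated from $y_0$ by a multiple of $\rho_n$, in opposite directions under the two priors.

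Let $\varphi$ be smooth, with $0\le\varphi\le1$, $\varphi=1$ on $[-1/2,1/2]$ and $\varphi=0$ outside $[-1,1]$. Set $\varphi_{l,k}(x_l)=\varphi(2^k(x_l-\xi_l))$. If $|a_k|\le1$, then
$$\Big\|\sum_ka_k2^{-pk}\varphi_{l,k}\Big\|_{(p)}\lesssim1.\tag{15}$$
For noninteger $p$, this follows by splitting the sum at the scale of the increment. For integer $p$, it follows because the $p$th derivatives are nonzero on disjoint sets.

Let $c_0>0$ be small. If $m=1$, use the two densities $1\pm c_0b\,\varphi_{1,L}(x_1)\cos\pi y$. The divergence between the samples is $\lesssim c_0^2nb^22^{-L}\asymp c_0^2$, and the separation is of order $c_0b$. This settles the case $m=1$.

Suppose that $m\ge2$, so that $mq<r$. Choose $0<\delta<m^{-2}$ such that
$$q(1+2m\delta)<r(1/m-\delta).\tag{16}$$
Let $J$ be the set of integers within $\delta L$ of $L/m$. Let $\Gamma$ be the group $\{-1,1\}^{m-1}\times\mathbb Z_{3L}$. For $\omega=(\epsilon_1,\dots,\epsilon_{m-1},a)\in\Gamma$ and $k\in J$, set
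$$\chi_{l,k}(\omega)=\epsilon_l\cos\frac{2\pi ka}{3L}\quad(l<m),\qquad\chi_{m,k}(\omega)=\epsilon_1\cdots\epsilon_{m-1}\cos\frac{2\pi(L-k)a}{3L}.$$

LEMMA 8. *Let $j\in J^m$. The average of $\prod_{l\in B}\chi_{l,j_l}$ over $\Gamma$ is zero if $B$ is a nonempty proper subset of $\{1,\dots,m\}$. For the full set it is $2^{1-m}1(|j|=L)$.*

PROOF. For a nonempty proper subset, some $\epsilon_l$ occurs exactly once. For the full set the signs cancel. The average is then $2^{-m}$ times the number of choices of signs for which
$$\pm j_1\pm\cdots\pm j_{m-1}\pm(L-j_m)$$
is divisible by $3L$. This sum is less than $3L$ in absolute value, so it must vanish. Since $\delta<m^{-2}$, that requires the first $m-1$ signs all to be opposite to the last. Both such choices give the condition $|j|=L$. □

Divide $[0,y_0]$ into $K=\lceil n^{1+2m\delta}\rceil$ equal cells. Divide each cell into equal subcells indexed by $\Gamma$. To the cells $I$ attach independent uniform elements $\omega_I$ of $\Gamma$. If $y$ has relative position $v\in[0,1]$ in subcell $\omega$ of cell $I$, set
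$$u_l(x_l,y)=c_0v(1-v)\sum_{k\in J}2^{-pk}\varphi_{l,k}(x_l)\chi_{l,k}(\omega\omega_I),\qquad1\le l\le m.$$
Set $u_l=0$ for $y>y_0$. Write $A_\pm=(1\pm u_m)\prod_{l<m}(1+u_l)$.

By Lemma 8, the average of $A_\pm(x,\cdot)$ over any cell is $1\pm\Theta(x)$, where
$$\Theta(x)=C_mc_0^m\,b\sum_{j\in J^m,\ |j|=L}\ \prod_{l\le m}\varphi_{l,j_l}(x_l)$$
and $C_m>0$ depends only on $m$. This function is not random. The two priors are the distributions of
$$f_\pm(y|x)=\frac{A_\pm(x,y)}{1\pm y_0\Theta(x)}.$$

These densities are additive. We have $\|u_l\|_\infty\lesssim n^{-r(1/m-\delta)}$, and the Lipschitz constant of $u_l$ in $y$ is $\lesssim KLn^{-r(1/m-\delta)}$. By interpolation and (16), $\|u_l(x_l,\cdot)\|_{(q)}\to0$ uniformly. Together with (15), this shows that $f_\pm\in\mathscr F_q$ for small $c_0$ and large $n$.

The sum defining $\Theta$ has $\asymp N$ terms. Hence $\|\Theta\|_\infty=\Theta(\xi)\asymp c_0^m\rho_n$, and
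$$F_\pm(y_0|\xi)-y_0=\pm\frac{y_0(1-y_0)\Theta(\xi)}{1\pm y_0\Theta(\xi)}.$$
This is the required separation. The proof of Theorem 2(b) is completed by taking $c_0$ small in the next result.

LEMMA 9. *The total variation distance between the distributions of the data under the two priors is at most $Cc_0^m+o(1)$, where $C$ does not depend on $c_0$.*

PROOF. Set $H_l=\sum_{k\in J}2^{-pk}\varphi_{l,k}$, so that $|u_l|\le H_l$. By (7),
$$\int\Theta^2\lesssim c_0^{2m}b^22^{-L}\sum_{j,j'}2^{-\sum_l|j_l-j_l'|/2}\lesssim\frac{c_0^{2m}}n,\qquad\prod_{l\le m}\int H_l^2\lesssim n^{-(1-m\delta)},\tag{17}$$
where $j$ and $j'$ range over the indices in the definition of $\Theta$.

First reveal the inputs and, for each response, the cell that contains it or the fact that it exceeds $y_0$. The distribution of this information does not involve the $\omega_I$. Its two versions are product distributions at total variation distance $\lesssim(n\int\Theta^2)^{1/2}$.

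Given this information, the responses in different cells are independent. Those exceeding $y_0$ are uniform under both priors. Suppose that a cell contains $\nu\ge1$ responses. Their conditional density relative to the uniform distribution is
$$\ell_\pm=\frac{E_{\omega_I}\prod_iA_\pm(X_i,Y_i)}{\prod_i[1\pm\Theta(X_i)]},$$
where $i$ ranges over the observations in the cell. This density lies between $C^{-\nu}$ and $C^\nu$.

Expand each numerator into its $2^{m\nu}$ monomials. Those with an even number of factors $u_m$ are the same under the two priors. Consider one with an odd number of factors $u_m$ and with no factor $u_l$ for some $l<m$. It has mean zero, since it changes sign with the $l$th coordinate of $\omega_I$. Thus only monomials involving all $m$ coordinates contribute to the difference. If $\nu=1$, Lemma 8 shows that the difference of the numerators is $\lesssim\Theta(X_i)$. Consequently, the squared Hellinger distance between $\ell_+$ and $\ell_-$ is at most
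$$C^\nu\Big[\sum_i\Theta^2(X_i)+1(\nu\ge2)\prod_{l\le m}\sum_iH_l^2(X_{il})\Big].$$

Squared Hellinger distance is subadditive over the cells. On the event that $\nu$ specified responses fall in a given cell, their inputs have a subdensity bounded by $(C/K)^\nu$. The expected conditional squared Hellinger distance is therefore at most
$$K\sum_{\nu\ge1}\Big(\frac{Cn}K\Big)^\nu\Big[\nu\int\Theta^2+1(\nu\ge2)\,\nu^m\prod_{l\le m}\int H_l^2\Big]\lesssim n\int\Theta^2+\frac{n^2}K\prod_{l\le m}\int H_l^2.$$
By (17), this is $\lesssim c_0^{2m}+n^{-m\delta}$. Its square root bounds the expected conditional total variation distance, up to a constant. Adding the distance for the information revealed first proves the lemma. □

## REFERENCES

BARRON, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39** 930–945.

BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

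BIRGÉ, L. and MASSART, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

BONY, J.-M. (1981). Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Ann. Sci. École Norm. Sup.* **14** 209–246.

CHHOR, J., KLOPP, O. and TSYBAKOV, A. B. (2024). Generalized multi-view model: Adaptive density estimation under low-rank constraints. Preprint.

COHEN, A., DAVENPORT, M. A. and LEVIATAN, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* **13** 819–834.

DŨNG, D., TEMLYAKOV, V. and ULLRICH, T. (2018). *Hyperbolic Cross Approximation*. Birkhäuser, Cham.

HIRSHBERG, D. A. and WAGER, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* **49** 3206–3227.

KENNEDY, E. H., BALAKRISHNAN, S., ROBINS, J. M. and WASSERMAN, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52** 793–816.

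KUNKEL, L., TRABS, M. and GNEITING, T. (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.

LANG, J., LIU, Y. and QIN, J. (2026). Deep conditional distribution estimation via nonparametric exponential tilt models. arXiv:2611.27664.

LIN, Y. (2000). Tensor product space ANOVA models. *Ann. Statist.* **28** 734–755.

NEUMANN, M. H. (2000). Multivariate wavelet thresholding in anisotropic function spaces. *Statist. Sinica* **10** 399–431.

PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique, Palaiseau.

ROBINS, J., LI, L., TCHETGEN, E. and VAN DER VAART, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman* 335–421. IMS, Beachwood, Ohio.

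STONE, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

STONE, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

STONE, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Ann. Statist.* **14** 590–606.

STONE, C. J. (1991). Asymptotics for doubly flexible logspline response models. *Ann. Statist.* **19** 1832–1854.

STONE, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation (with discussion). *Ann. Statist.* **22** 118–184.

STONE, C. J., HANSEN, M. H., KOOPERBERG, C. and TRUONG, Y. K. (1997). Polynomial splines and their tensor products in extended linear modeling (with discussion). *Ann. Statist.* **25** 1371–1470.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

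TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

VANDERMEULEN, R. A. and LEDENT, A. (2021). Beyond smoothness: Incorporating low-rank analysis into nonparametric density estimation. *Advances in Neural Information Processing Systems* **34**.
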